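# The number of integer variables in compact models for the T-row and the multi-bay facility layout problem

Claude

*Autonomous unpublished manuscript*

In the T-Row Facility Layout Problem (TRFLP), $n$ departments are placed along two corridors meeting in a T so that a weighted sum of travel distances is minimal. Dahlbeck solves it through $n$ mixed-integer linear programs without big-M constraints, each with $n(n+1)/2$ binary variables. We give a single program for the whole problem. It has $O(n^3)$ variables and constraints, a constraint matrix with entries $0,\pm1$, and $(1+o(1))\,n\log_2 n$ binary variables. The construction extends to the Multi-Bay Facility Layout Problem (MBFLP).

We then prove that this count is asymptotically optimal, including the leading constant, among exact models in which the transport weights occur only in the objective, and linearly. For the TRFLP and for the MBFLP with a fixed number of rows, every such model with $2^{n^{o(1)}}$ inequalities needs $(1-o(1))\,n\log_2 n$ integer variables when all lengths are one. This holds even with unbounded integer variables and big-M constraints. For sufficiently large polynomial size, the minimum is $n\log_2 n-\Theta(n\log\log n)$.

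**Key words.** Facility layout; Mixed-integer linear programming; Betweenness variables; Extended formulations

## 1 Introduction

An instance consists of departments $[n]=\{1,\dots,n\}$, $n\ge2$, with lengths $\ell_i>0$ and weights $w_{ij}\ge0$. A layout gives each department a row $r_i$ and a center position $p_i$, without overlaps within a row. Departments in the same row have distance $d_{ij}=|p_i-p_j|$, and $\sum_{i<j}w_{ij}d_{ij}$ is to be minimized.

In the TRFLP [5], row 2 starts opposite the point $p_M$ of row 1, across a path of width $w^T_{path}\ge0$. Positions in row 2 satisfy $p_j\ge\ell_j/2$, and
$$d_{ij}=|p_i-p_M|+p_j+w^T_{path}\qquad\text{if } r_i=1,\ r_j=2.$$
In the MBFLP [13], $m$ parallel rows start at a common border. Here $p_i\ge\ell_i/2$, and for a given $w^B_{path}\geq 0$,
$$d_{ij}=p_i+p_j+|r_i-r_j|\,w^B_{path}\qquad\text{if } r_i\ne r_j.$$
Empty rows can be deleted, so we assume $m\le n$. The case $m=1$ is the Single-Row Facility Layout Problem (SRFLP). Throughout, $\log$ means $\log_2$.

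We ask how many integer variables a compact mixed-integer linear programming (MILP) model of these problems needs. Our models write a whole layout as one sequence.

**Example 1.** *Let $\ell=(2,4,2,6,4)$ and $w^T_{path}=1$. The sequence $2,3\mid5\mid1\mid4$ describes the following T-row layout. Department 4 is centered at $p_M$. To its left come 2 and then 3, to its right lies 5, and row 2 contains 1. Thus $d_{14}=2$, $d_{34}=8$, $d_{13}=10$ and $d_{35}=13$.*

### 1.1 Literature Review

Amaral [1] modeled the SRFLP with betweenness variables. Dahlbeck [5] showed that $(n-1)(n-2)$ binary variables suffice in that model and extended betweenness to departments in different rows. His main theorem [5, Theorem 3] gives a model of size $O(n^3)$ with $n(n+1)/2$ binary variables for the TRFLP with a prescribed department at $p_M$. It is solved once for each of the $n$ choices, and a variant handles the MBFLP with three rows. The exact methods of [6, 8] for multi-bay problems enumerate assignments of departments to rows or cells.

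Saving integer variables by binary codes is a standard technique, see [19]. Cevallos, Weltge and Zenklusen [3] use binary labels to model the traveling salesman problem with $O(n\log n)$ integer variables.

Lower bounds for compact models began with Hildebrand, Weismantel and Zenklusen [10]. The bound in [3] is $\Omega(n/\log n)$ for the matching, cut and traveling salesman polytopes. Schade, Sinha and Weltge [17] obtain $\Omega(n/\log^2n)$ for stable set and knapsack. The proofs in [3, 17] turn a MILP into one approximate linear program. That route cannot give a superlinear bound even for the SRFLP, since the dynamic program of [15] yields an exact linear program of size $2^{O(n)}$.

The midpoint lemma of Lubin, Vielma and Zadik [12] applies to models that represent a nonconvex set exactly. An optimization model, however, may also admit averages of layouts. We know of no published superlinear lower bound for the problems studied here.

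### 1.2 Our Contribution

Theorem 3 replaces the $n$ models of [5, Theorem 3] by one model of the same order of size, again without big-M constraints. It has $(n+3)\lceil\log(n+3)\rceil$ binary variables. For $n=18$ this means one model with 105 binary variables instead of 18 models with 171 each. Theorem 4 treats the MBFLP for every $m\le n$.

Theorem 11 is a matching lower bound for unit lengths. It applies to exact models whose constraints are independent of the weights and whose objective is linear in the weights. For the TRFLP, and for the MBFLP with fixed $m$, such a model with $N$ inequalities has at least
$$n\log n-2n\log\log(Nn)-2n\log\log n-O(n)$$
integer variables, whatever their ranges. Splitting the problem into polynomially many models does not help. Proposition 5 shows that a correction of order $n\log\log n$ really occurs at polynomial size.

The main difficulty is that unbounded integer variables can take a different value for every layout. We therefore work with averages of $O(\log^2n)$ layouts. Many such averages are approximately represented with one common value of the integer variables. We then show that a small linear program can represent only few of them. Our results concern model size, and we make no claim about solver running times.

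## 2 The T-Row Facility Layout Problem

### 2.1 Standard layouts

We divide a layout into $M$ *arms*. For the MBFLP, $M=m$ and the arms are the rows, read from the border. For the TRFLP, $M=4$. Arm 4 consists of exactly one department, centered at $p_M$. Arms 1 and 2 are the parts of row 1 to its left and right, and arm 3 is row 2. These three are read from the junction outwards.

A *standard layout* is given by an ordered list of departments for each arm, packed without spaces from the inner end. We say that $i$ is *behind* $k$ if it comes after $k$ in the same arm. The next observation is due to Dahlbeck [5, Section 3].

**Proposition 1.** *Every instance of the TRFLP or the MBFLP has an optimal layout that is standard.*

*Proof.* Take any T-row layout. If row 1 is empty, move the contents of row 2 there. As a function of $p_M$, the objective is a constant plus a nonnegative combination of the terms $|p_i-p_M|$ with $r_i=1$. It is minimized at some center $p_i$, so we may translate row 1 to put that center at $p_M$. Closing all spaces towards the junction then increases no distance. For the MBFLP, close all spaces towards the border. Since there are finitely many standard layouts, one of them is optimal. □

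### 2.2 A MILP model for the TRFLP

We add dummy departments $n+1,\dots,n+M-1$, where $n+r$ marks the end of the list of arm $r$. Put $\nu=n+M-1$ and $H=\lceil\log\nu\rceil$. The only integer variables are
$$b_{ih}\in\{0,1\},\qquad i\in[\nu],\ h\in[H].\tag{1}$$
They give $i$ the *label* $\sum_h2^{h-1}b_{ih}$. Sorting $[\nu]$ by label, with ties broken by index, produces a sequence as in Example 1. All other variables are continuous and lie in $[0,1]$.

The labels are compared bit by bit. For $i<j$ in $[\nu]$ and $h\in[H]$, we set $z^0_{ij}=1$ and require
$$z^h_{ij}\ge z^{h-1}_{ij}-b_{ih},\qquad z^h_{ij}\ge z^{h-1}_{ij}+b_{jh}-1,\qquad z^h_{ij}\ge b_{jh}-b_{ih},\tag{2}$$
$$z^h_{ij}\le z^{h-1}_{ij}-b_{ih}+1,\qquad z^h_{ij}\le z^{h-1}_{ij}+b_{jh},\qquad z^h_{ij}\le b_{jh}-b_{ih}+1.\tag{3}$$
We abbreviate $z_{ij}=z^H_{ij}$ and $z_{ji}=1-z_{ij}$.

The variable $y_{ir}$ indicates that $i$ lies in arm $r$, and $a_{ki}$ indicates that $i$ is behind $k$. For distinct $i,k\in[n]$ we require
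$$z_{n+r,n+r+1}=1\quad(1\le r\le M-2),\tag{4}$$
$$\sum_{r'\le r}y_{ir'}=z_{i,n+r}\quad(1\le r\le M-1),\qquad\sum_{r\in[M]}y_{ir}=1,\tag{5}$$
$$a_{ki}\le z_{ki},\qquad a_{ki}\le1-y_{kr}+y_{ir},\qquad a_{ki}\ge z_{ki}+y_{kr}+y_{ir}-2\quad(r\in[M]).\tag{6}$$
Let $x=\alpha\oplus\alpha'$ stand for the four linear inequalities
$$|\alpha-\alpha'|\le x\le\min\{\alpha+\alpha',\,2-\alpha-\alpha'\}.$$
As in [5], we use betweenness variables that extend across rows:
$$x_{ikj}=a_{ki}\oplus a_{kj},\qquad i,j,k\in[n]\text{ distinct},\ i<j.\tag{7}$$

**Proposition 2.** *For binary $b$, the system (2)–(7) is solvable if and only if the dummy departments appear in their natural order in the sequence defined by $b$. The solution is then unique and binary. The variables $y$ and $a$ have the stated meanings, and $x_{ikj}=1$ if and only if exactly one of $i,j$ is behind $k$.*

*Proof.* Within $[0,1]$, inequalities (2)–(3) are equivalent to $z^h_{ij}=1$ if $b_{ih}<b_{jh}$, to $z^h_{ij}=0$ if $b_{ih}>b_{jh}$, and to $z^h_{ij}=z^{h-1}_{ij}$ otherwise. Hence $z_{ij}$ indicates that $i$ precedes $j$, and (4) is the condition on the dummies.

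If (4) holds, then $z_{i,n+r}$ is nondecreasing in $r$. So (5) makes $y_{ir}$ the indicator of the arm of $i$. By (6), $a_{ki}=z_{ki}$ for departments in the same arm and $a_{ki}=0$ otherwise. Finally, $\oplus$ is the exclusive or on binary arguments. □

To let the model choose the department at the junction, we add, for $i<j$ in $[n]$,
$$\sum_{k\in[n]}y_{k4}=1,\qquad e_{ijr}=y_{ir}\oplus y_{jr}\quad(r\in[3]),\tag{8}$$
$$\sum_{k\in[n]}u^r_{ikj}=e_{ijr},\qquad u^r_{ikj}\le y_{k4}\quad(k\in[n],\ r\in[2]).\tag{9}$$
The distance between $i$ and $j$ is expressed by
$$D_{ij}=\frac{\ell_i}2(1-y_{i4})+\frac{\ell_j}2(1-y_{j4})+\sum_{k\ne i,j}\ell_kx_{ikj}+\sum_{k\in[n]}\frac{\ell_k}2\bigl(u^1_{ikj}+u^2_{ikj}\bigr)+w^T_{path}\,e_{ij3}.\tag{10}$$

**Theorem 3.** *Minimizing $\sum_{i<j}w_{ij}D_{ij}$ subject to (1)–(9) solves the TRFLP. The model has $(n+3)\lceil\log(n+3)\rceil$ binary variables and $O(n^3)$ variables and constraints. The constraints depend only on $n$, and their matrix has entries $0,\pm1$.*

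*Proof.* By Proposition 2 and (8), every feasible point encodes a standard layout. Every standard layout occurs, since its sequence can be labeled $0,\dots,\nu-1$. If $s$ is the department in arm 4, the only solution of (9) is $u^r_{isj}=e_{ijr}$ and $u^r_{ikj}=0$ for $k\ne s$.

Put $\delta_s=0$ and $\delta_i=\ell_i/2+\sum_{k\ne i}\ell_ka_{ki}$ for $i\ne s$. Let $o_1=o_2=\ell_s/2$, $o_3=w^T_{path}$ and $o_4=0$. Then $d_{ij}=|\delta_i-\delta_j|$ within an arm, and $d_{ij}=\delta_i+\delta_j+o_r+o_{r'}$ for departments in different arms $r,r'$.

The first three terms of (10) give $|\delta_i-\delta_j|$ in the first case and $\delta_i+\delta_j$ in the second. The remaining terms equal $\sum_{r\le3}o_re_{ijr}$, which is $0$ and $o_r+o_{r'}$, respectively. Thus $D_{ij}=d_{ij}$, and Proposition 1 gives correctness. The other claims can be read off (1)–(9). □

**Remark 1.** *The encoding can also be used inside the model of [5] for a fixed junction department $s$. Each assignment or ordering variable of that model is a Boolean function of boundedly many of our variables $y,a$, so $O(1)$ linear inequalities tie it to them. After adding these, (1)–(6) and $y_{s4}=\sum_ky_{k4}=1$, its own integrality conditions can be dropped. The linear programming bound does not decrease, and the cutting planes of [5] stay valid.*

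## 3 The Multi-Bay Facility Layout Problem

Now let $M=m$. In place of (8)–(10) we use, for $i<j$ in $[n]$,
$$e_{ijr}=z_{i,n+r}\oplus z_{j,n+r}\quad(1\le r\le m-1),\tag{11}$$
$$D_{ij}=\frac{\ell_i+\ell_j}2+\sum_{k\ne i,j}\ell_kx_{ikj}+w^B_{path}\sum_{r=1}^{m-1}e_{ijr}.\tag{12}$$

**Theorem 4.** *For $m\le n$, minimizing $\sum_{i<j}w_{ij}D_{ij}$ subject to (1)–(7) and (11) solves the MBFLP. The model has $(n+m-1)\lceil\log(n+m-1)\rceil$ binary variables and $O(n^3)$ variables and constraints. The constraints depend only on $n$ and $m$, and their matrix has entries $0,\pm1$.*

*Proof.* The feasible points encode exactly the standard layouts. The first two terms of (12) give $|p_i-p_j|$ within a row and $p_i+p_j$ otherwise. The last sum counts the dummies between $i$ and $j$ in the sequence, so it equals $|r_i-r_j|$. □

For both problems, further binary variables can be saved by leaving short stretches of an arm to the continuous variables.

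**Proposition 5.** *For $t\in[n]$, the TRFLP and the MBFLP with $m\le n$ have exact MILP models with $\nu\lceil\log(n/t+2M)\rceil$ binary variables, no other integer variables, and size $t!\,n^{O(1)}$. The constraints are independent of lengths and weights, and the objective is linear in the weights.*

*Proof.* Take the model above with $H=\lceil\log(n/t+2M)\rceil$. Each feasible $b$ still encodes a standard layout $\pi(b)$. Divide every arm, from its inner end, into groups of $t$ consecutive departments, the last possibly smaller. There are at most $n/t+M$ nonempty groups, so each group and each dummy can receive its own label. Hence every standard layout arises from some $\pi(b)$ by reordering within groups.

Index the potential groups by $\gamma\in[M]\times[n]$. For a permutation $\varphi$ of $[t]$, let $x^{\gamma\varphi}$ be the betweenness vector after group $\gamma$ of $\pi(b)$ is reordered by $\varphi$. A smaller group uses the induced order. This vector is computable from $b$ in polynomial time, hence by a circuit of $n^{O(1)}$ AND and NOT gates.

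We introduce a continuous variable for each gate. A negation is a linear equation. A product $\alpha''=\alpha\alpha'$ is modeled by
$$\max\{0,\alpha+\alpha'-1\}\le\alpha''\le\min\{\alpha,\alpha'\},$$
which is exact when one factor is binary and the other lies in $[0,1]$. Add variables $\lambda_{\gamma\varphi}\ge0$ with $\sum_\varphi\lambda_{\gamma\varphi}=1$. In the objective, replace $x$ by
$$\bar x=x+\sum_\gamma\Bigl(\sum_\varphi\lambda_{\gamma\varphi}x^{\gamma\varphi}-x\Bigr),$$
with the products linearized in the same way.

The entry $x_{ikj}$ depends only on the set of departments behind $k$. Only a reordering of the group of $k$ can change this set. Therefore $\bar x$ is the expected betweenness vector when the groups are reordered independently with probabilities $\lambda$. The other terms of the objective depend only on the assignment to arms. Every objective value is thus an average of values of standard layouts, and the value of every standard layout is attained. □

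## 4 A Lower Bound on the Number of Integer Variables

In this section all lengths equal one and the path width is arbitrary. As before, $M=4$ for the TRFLP and $M=m$ for the MBFLP.

**Definition 1.** *A formulation of type $(J,N,\kappa)$, with $J,N\ge1$, is a list of $J$ models. Each consists of a polyhedron $Q\subseteq\mathbb R^p\times\mathbb R^\kappa$, given by at most $N$ inequalities and any number of equations, and an affine map $D=(D_{ij})_{i<j}$. These data do not depend on $w$. For every $w\ge0$, the minimum of $\sum_{i<j}w_{ij}D_{ij}(\xi,\zeta)$ over all models and all $(\xi,\zeta)\in Q$ with $\zeta\in\mathbb Z^\kappa$ must exist and equal the optimal layout value.*

The dimension $p$, the coefficients and the range of $\zeta$ are unrestricted. Our models are formulations with $J=1$, and those of [5, Theorem 3] together form one with $J=n$.

### 4.1 A face of the layout polytope

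Let $d^\pi$ be the distance vector of a standard layout $\pi$, and let $P$ be the convex hull of these vectors. Let $\sigma$ be the minimum of $\sum_{i<j}d_{ij}$ over $P$, and let $P_0$ be the face where it is attained. Putting all departments in one row shows $\sigma\le n^3$. So all coordinates of points in $P_0$ are at most $n^3$.

Among the standard layouts with $d^\pi\in P_0$, fix one that maximizes the Euclidean norm $\|d^\pi\|$. Let $\Omega$ consist of the layouts obtained from it by reordering within arms. If the arms have sizes $n_1,\dots,n_M$, then
$$|\Omega|=\prod_rn_r!\ge n!/M^n.\tag{13}$$
As the lengths are equal, all $d^\pi$ with $\pi\in\Omega$ lie in $P_0$ and have the same norm.

**Proposition 6.** *In any formulation, every mixed-integer feasible point with $\sum_{i<j}D_{ij}=\sigma$ satisfies $D\in P_0$. For every $\pi\in\Omega$, some model has a mixed-integer feasible point $(\xi^\pi,\zeta^\pi)$ with $D=d^\pi$.*

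*Proof.* A mixed-integer feasible point satisfies $w\cdot D\ge\min_{d\in P}w\cdot d$ for all $w\ge0$. By separation, $D\ge d$ componentwise for some $d\in P$. This gives the first claim.

For the second, let $w=\Lambda\mathbf 1-d^\pi$ with $\Lambda$ large. By the Cauchy–Schwarz inequality and the maximality of $\|d^\pi\|$, the vector $d^\pi$ is the unique minimizer of $w\cdot d$ over $P_0$. For large $\Lambda$ we have $w>0$, and all vertices of $P$ outside $P_0$ are worse. An optimal point of the formulation therefore has $D=d^\pi$. □

Each $d^\pi$ is a tree metric. In the tree, consecutive departments of an arm are joined by an edge of length one, and every other edge separates only whole arms. Let $\lambda_e\ge0$ be the length of edge $e$, and let $S_e$ be the set of departments on one side of it.

For $W\subseteq[n]$, write $d_W$ for the symmetric distance matrix on $W$, with zero diagonal. For $x\in\mathbb R^W$, write $x(S)=\sum_{i\in S\cap W}x_i$. If $x(W)=0$, then
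$$-\tfrac12\,x^\top d^\pi_W\,x=-\sum_e\lambda_e\,x(S_e)\,x(W\setminus S_e)=\sum_e\lambda_e\,x(S_e)^2.\tag{14}$$
In particular, $-\frac12x^\top d_Wx\ge0$ for all $d\in P$ and all such $x$.

### 4.2 Polyhedra of positive semidefinite matrices

Set $L=\ln((N+1)n^3)\ge2$. Expectations and the norms $\|\cdot\|_p$ refer to uniformly random sign vectors. We use Bonami's inequality [2], see [14, Theorem 9.21]: a polynomial $\phi$ of degree at most two on $\{\pm1\}^v$ satisfies $\|\phi\|_p\le(p-1)\|\phi\|_2$ for $p\ge2$.

The next proposition adapts Fawzi's argument [7] on polyhedral approximations of the semidefinite cone. That argument combines Yannakakis' factorization [20] with an estimate found in [11].

**Proposition 7.** *Let $R$ be a polyhedron given by at most $N$ inequalities and any number of equations. Let $G$ be an affine map from $R$ to the positive semidefinite matrices of order $v\le n$. Let $T>0$, and for each $s\in\{\pm1\}^v$ let $\xi_s\in R$ satisfy $\operatorname{tr}G(\xi_s)\le T$. Then*
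$$\mathbb E_s\bigl[s^\top G(\xi_s)s\bigr]\le8TL^2.$$

*Proof.* For each sign vector $s'$, the affine function $\xi\mapsto s'^\top G(\xi)s'$ is nonnegative on $R$. Farkas' lemma gives
$$s'^\top G(\xi)s'=\sum_{k=0}^Nf_k(s')g_k(\xi),\qquad\xi\in R,$$
where $f_k\ge0$, $g_0=1$, and $g_1,\dots,g_N$ are the slacks of the inequalities. Delete the terms with $f_k\equiv0$ and rescale the others so that $\mathbb Ef_k=1$. Averaging over $s'$ gives $\sum_kg_k(\xi)=\operatorname{tr}G(\xi)$.

Let $\phi_k(s)=\sum_{i<j}\mathbb E_{s'}[f_k(s')s'_is'_j]\,s_is_j$ be the degree-two part of $f_k$. Then $|\phi_k|\le v^2/2$. Comparing degree-two parts yields
$$s^\top G(\xi)s=\operatorname{tr}G(\xi)+\sum_kg_k(\xi)\phi_k(s).\tag{15}$$

Call $k$ *light* if $g_k(\xi_s)\le T/((N+1)v^2)$ for all $s$, and *heavy* otherwise. At $\xi=\xi_s$, the light terms contribute at most $T/2$ to (15).

We always have $f_k(s')g_k(\xi_s)\le s'^\top G(\xi_s)s'\le vT$. For heavy $k$ this gives $f_k\le(N+1)v^3\le e^L$, and hence $\|f_k\|_{L/(L-1)}\le\|f_k\|_\infty^{1/L}\le e$. By the inequalities of Hölder and Bonami,
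$$\|\phi_k\|_2^2=\mathbb E[f_k\phi_k]\le e\|\phi_k\|_L\le eL\|\phi_k\|_2.$$
So $\|\phi_k\|_2\le eL$ and $\|\phi_k\|_L\le eL^2$. Consequently,
$$\mathbb E\max_{k\text{ heavy}}|\phi_k|\le\Bigl(\sum_{k\text{ heavy}}\|\phi_k\|_L^L\Bigr)^{1/L}\le e^2L^2.$$
The expectation of (15) at $\xi=\xi_s$ is therefore at most $T(\frac32+e^2L^2)\le8TL^2$. □

### 4.3 Averages of layouts in one linear program

Let $R$ be a polyhedron given by at most $N$ inequalities and any number of equations, and let $D$ be an affine map with $D(R)\subseteq P_0$. We say that $R$ *covers* a family $\mathcal F\subseteq\Omega^\rho$ if, for every $(\pi_1,\dots,\pi_\rho)\in\mathcal F$, there are $\xi\in R$ and $d'\in P_0$ with
$$D(\xi)=(1-n^{-3})\,\frac1\rho\sum_{c=1}^\rho d^{\pi_c}+n^{-3}d'.\tag{16}$$

We count such tuples by revealing positions one binary digit at a time. For a power of two $t<2n$, divide each arm, from its inner end, into intervals of $t$ positions, the last possibly shorter. The number $\beta$ of intervals satisfies
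$$\beta\le n/t+M\le3Mn/t.\tag{17}$$
The *$t$-pattern* of a layout records the interval of every department. The departments in one interval form a *block*. For $t\ge2$, the *front set* $F_t(\pi)$ consists of the departments in the first $t/2$ positions of their interval. The $t$-pattern and the front set determine the $(t/2)$-pattern.

A set family *shatters* $W$ if every subset of $W$ is the intersection of $W$ with one of its members. Put
$$\tau=2^{14}M^3\rho L^2.$$

**Proposition 8.** *Let $R$ cover $\mathcal F\subseteq\Omega^\rho$, and let $t$ be a power of two with $2\le t<2n$. Suppose that all tuples in $\mathcal F$ have the same list of $t$-patterns. If, for some $c\in[\rho]$, the front sets $F_t(\pi_c)$ of these tuples shatter $W$, then $|W|\le n(\tau/t)^{1/3}$.*

*Proof.* We define a map $G$, bound its trace from above and its quadratic form from below, and then apply Proposition 7.

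Let $v=|W|\ge1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^W$ onto the vectors $x$ with $x(B)=0$ for every block $B$ of each of the $\rho$ patterns. Its kernel has dimension at most $\rho\beta$, and every $x$ in its image satisfies $x(W)=0$. By (14),
$$G(\xi)=-\tfrac12\,\Pi\,D(\xi)_W\,\Pi$$
is positive semidefinite on $R$.

*The trace.* Let $\pi$ be any component of a tuple in $\mathcal F$. By (14), the trace of $-\frac12\Pi d^\pi_W\Pi$ is $\sum_e\lambda_e\|\Pi\mathbf 1_{S_e\cap W}\|^2$. Unless $e$ joins two consecutive departments of one block, $S_e$ is a union of blocks and its term vanishes. A block $B$ has fewer than $t$ inner edges, and each contributes at most $|B\cap W|$. So this trace is at most $tv$.

Now let $d'\in P_0$ and $\Pi_0=I-\mathbf 1\mathbf 1^\top/v$. The matrix $-\frac12\Pi_0d'_W\Pi_0$ is positive semidefinite with trace $\frac1{2v}\sum_{i,j\in W}d'_{ij}\le vn^3/2$. Since $\Pi=\Pi\Pi_0$, the same trace bound holds with $\Pi$ in place of $\Pi_0$. Thus every point $\xi$ as in (16) satisfies
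$$\operatorname{tr}G(\xi)\le2tv.\tag{18}$$

*The quadratic form.* For $s\in\{\pm1\}^W$, let $W_+=\{i:s_i=1\}$. Choose a tuple with $F_t(\pi_c)\cap W=W_+$, and let $\xi_s$ be its point in (16). For $i\in W_+$, let $A_i$ consist of $i$ and the members of $W$ that precede $i$ in its block of $\pi_c$. Then $A_i\subseteq W_+$. Define
$$\Phi_s(x)=\sum_{i\in W_+}x(A_i)^2.$$

A block of $\pi_c$ that meets $W$ has more than $t/2$ members. Otherwise its members would lie in every front set, and $W$ would not be shattered. Hence each $i\in W_+$ is followed by an edge $e$ of length one inside its block, and these edges are distinct. For $x$ in the image of $\Pi$ we have $x(S_e)^2=x(A_i)^2$. By (14) and (16),
$$s^\top G(\xi_s)s\ge\frac1{2\rho}\,\Phi_s(\Pi s).\tag{19}$$

Write $p_B=|B\cap W_+|$ for the $\beta$ blocks of $\pi_c$. By convexity,
$$\Phi_s(s)=\sum_B\sum_{j=1}^{p_B}j^2\ge\frac13\sum_Bp_B^3\ge\frac{|W_+|^3}{3\beta^2}.$$
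Applying the Cauchy–Schwarz inequality within each block gives $\Phi_s(x)\le t^2\|x\|^2$ for all $x$. Also, $\Phi_s(s)\le2\Phi_s(\Pi s)+2\Phi_s(s-\Pi s)$. Finally, $\mathbb E|W_+|^3\ge v^3/8$ and $\mathbb E\|s-\Pi s\|^2=\operatorname{tr}(I-\Pi)\le\rho\beta$. Together these give
$$\mathbb E\,\Phi_s(\Pi s)\ge\frac{v^3}{48\beta^2}-t^2\rho\beta.\tag{20}$$

*Comparison.* By Proposition 7, (18) and (19), the left side of (20) is at most $32\rho tvL^2$. Using (17) and $v\le n$, we obtain
$$v^3\le48\rho t^2\beta^3+1536\rho tv\beta^2L^2\le\bigl(1296M^3+13824M^2L^2\bigr)\frac{\rho n^3}t\le\frac{\tau n^3}t.\qquad\square$$

The Sauer–Shelah lemma [16, 18] states that a family of subsets of $[n]$ that shatters no set of more than $v$ elements has at most $\sum_{j\le v}\binom nj$ members.

**Proposition 9.** *If $R$ covers $\mathcal F\subseteq\Omega^\rho$, then $|\mathcal F|\le(e^{19}\tau)^{\rho n}$.*

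*Proof.* Start with the power of two $t$ in $[n,2n)$. All layouts in $\Omega$ have the same $t$-pattern. We halve $t$ as long as $t>\tau$.

In one such step, put $\theta=(\tau/t)^{1/3}<1$ and fix the $t$-patterns of all $\rho$ components. By Proposition 8 and the Sauer–Shelah lemma, the number of possible front sets of each component is at most
$$\sum_{j\le\theta n}\binom nj\le(e/\theta)^{\theta n}\le e^{2\sqrt\theta\,n}.$$
Over all steps, the numbers $2\sqrt\theta$ sum to at most $2/(1-2^{-1/6})<19$. So at most $e^{19\rho n}$ lists of patterns occur when the process stops. At that point $t\le\tau$, and each pattern belongs to at most $\tau^n$ layouts. □

### 4.4 Fixing the integer variables

It remains to find one value of the integer variables that serves many tuples. The first step below is a counting version of the parity argument for lattice point centroids [9], which also underlies the midpoint lemma [12]. The second step is related to the decomposition in [3] and to the use of residue classes in [4]. It loses a large factor, but only once for an entire tuple.

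**Proposition 10.** *Let $\Omega_1$ be a finite nonempty set, and let $\zeta^\pi\in\mathbb Z^\kappa$ for $\pi\in\Omega_1$. Let $\rho$ be a power of two and $q\ge2$ an integer. There are $\zeta^*\in\mathbb Z^\kappa$ and $\mathcal F\subseteq\Omega_1^\rho$ with*
$$|\mathcal F|\ge\bigl(2^{-\kappa}|\Omega_1|\bigr)^\rho\,\bigl(2q(\kappa+1)\bigr)^{-(2\kappa+1)}$$
*such that every $(\pi_1,\dots,\pi_\rho)\in\mathcal F$ satisfies*
$$\zeta^*\in\Bigl(1-\frac1q\Bigr)\frac1\rho\sum_{c=1}^\rho\zeta^{\pi_c}+\frac1q\operatorname{conv}\{\zeta^\pi:\pi\in\Omega_1\}.\tag{21}$$

*Proof.* For a tuple $\psi$, let $\bar\zeta(\psi)$ be the mean of the vectors $\zeta^\pi$ over its components. Let $\Psi_j$ be the set of $j$-tuples with integral mean.

Two members of $\Psi_j$ whose means agree modulo 2 concatenate to a member of $\Psi_{2j}$. There are $2^\kappa$ residue classes, so the Cauchy–Schwarz inequality gives $|\Psi_{2j}|\ge2^{-\kappa}|\Psi_j|^2$. By induction,
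$$|\Psi_\rho|\ge2^\kappa\bigl(2^{-\kappa}|\Omega_1|\bigr)^\rho.$$

Put $g=q(\kappa+1)$. Choose $\Psi\subseteq\Psi_\rho$ with $|\Psi|\ge g^{-\kappa}|\Psi_\rho|$ on which $\bar\zeta$ is constant modulo $g$. Let $k\le\kappa$ be the affine dimension of $\bar\zeta(\Psi)$. Choose $\omega_0,\dots,\omega_k\in\bar\zeta(\Psi)$ spanning a simplex of maximum $k$-dimensional volume. The absolute values of barycentric coordinates are ratios of simplex volumes. Hence all barycentric coordinates of points of $\bar\zeta(\Psi)$ lie in $[-1,1]$.

Divide $[-1,1]$ into $2g$ intervals of length $1/g$. The pigeonhole principle yields $\mathcal F\subseteq\Psi$ with $|\mathcal F|\ge(2g)^{-(\kappa+1)}|\Psi|$ on which each barycentric coordinate varies by at most $1/g$. This family has the claimed size.

Fix $\psi_0\in\mathcal F$. Let $\omega=\sum_i\gamma_i\omega_i$, where the $\gamma_i$ are positive integer multiples of $1/(\kappa+1)$ with sum one. Define
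$$\zeta^*=\Bigl(1-\frac1q\Bigr)\bar\zeta(\psi_0)+\frac\omega q=\bar\zeta(\psi_0)+\sum_i\frac{\gamma_i}q\bigl(\omega_i-\bar\zeta(\psi_0)\bigr).$$
This vector is integral, because $\gamma_i/q\in\frac1g\mathbb Z$ and $\omega_i-\bar\zeta(\psi_0)\in g\mathbb Z^\kappa$. For every $\psi\in\mathcal F$,
$$\zeta^*=\Bigl(1-\frac1q\Bigr)\bar\zeta(\psi)+\frac1q\Bigl[\omega+(q-1)\bigl(\bar\zeta(\psi_0)-\bar\zeta(\psi)\bigr)\Bigr].$$
The barycentric coordinates of the point in square brackets are at least $\frac1{\kappa+1}-\frac{q-1}g>0$. So that point lies in the simplex, which is contained in $\operatorname{conv}\{\zeta^\pi:\pi\in\Omega_1\}$. □

Propositions 9 and 10 now combine to the lower bound.

**Theorem 11.** *There is an absolute constant $C$ with the following property. For unit lengths and any path width, every formulation of type $(J,N,\kappa)$ of the TRFLP (where $M=4$) or the MBFLP (where $M=m$) satisfies*
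$$\kappa+\log J\ \ge\ n\log n-2n\log\bigl(M^2\cdot\log n\cdot\log(Nn)\bigr)-Cn.$$

*Proof.* We may assume $\kappa\le n\log n$. By Proposition 6, one model $(Q,D)$ contains the points $(\xi^\pi,\zeta^\pi)$ for all $\pi$ in a set $\Omega_1\subseteq\Omega$ with $|\Omega_1|\ge|\Omega|/J$.

Apply Proposition 10 with $q=n^3$ and with the power of two $\rho$ in $[\log^2n,\,2\log^2n)$. For the resulting $\zeta^*$ and $\mathcal F$, put
$$R=\Bigl\{\xi:\ (\xi,\zeta^*)\in Q,\ \sum_{i<j}D_{ij}(\xi,\zeta^*)=\sigma\Bigr\}.$$
This polyhedron has at most $N$ inequalities. Since $\zeta^*$ is integral, Proposition 6 shows that $D(\cdot,\zeta^*)$ maps $R$ into $P_0$.

For a tuple in $\mathcal F$, relation (21) writes $\zeta^*$ as a convex combination of the vectors $\zeta^\pi$. The same combination of the points $(\xi^\pi,\zeta^\pi)$ lies in $Q$. Its image under $D$ has the form (16), and in particular has coordinate sum $\sigma$. Hence $R$ covers $\mathcal F$.

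Comparing the two bounds on $|\mathcal F|$, taking logarithms and dividing by $\rho$ gives
$$\log|\Omega_1|-\kappa\le\frac{(2\kappa+1)\log\bigl(2n^3(\kappa+1)\bigr)}\rho+n\log(e^{19}\tau).$$
The fraction is $O(n)$ by the choice of $\rho$. Since $L=O(\log(Nn))$, we have
$$\log\tau\le3\log M+2\log\log n+2\log\log(Nn)+O(1).$$
By (13), $\log|\Omega_1|\ge n\log n-n\log M-\log J-O(n)$. Substituting these estimates proves the theorem. □

**Corollary 12.** *Consider formulations in the sense of Definition 1, with unit lengths.*

a) *For the TRFLP, and for the MBFLP with $m=n^{o(1)}$, every formulation with $N\le2^{n^{o(1)}}$ and $\log J=o(n\log n)$ has at least $(1-o(1))\,n\log n$ integer variables. The models of Theorems 3 and 4 attain this bound asymptotically.*

b) *For the TRFLP, and for the MBFLP with fixed $m$, let $c$ be a sufficiently large constant. The least number of integer variables in a single model with at most $n^c$ inequalities is $n\log n-\Theta(n\log\log n)$.*

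*Proof.* Part a) follows from Theorem 11 and $\nu\lceil\log\nu\rceil=(1+o(1))\,n\log n$.

In b), Theorem 11 gives the lower bound $n\log n-4n\log\log n-O(n)$. For the upper bound, apply Proposition 5 with $t=\lfloor\log n/\log\log n\rfloor$. Then $t!\le n$, and the model has $n\log n-(1-o(1))\,n\log\log n$ binary variables. □

## 5 Conclusion and Future Work

The TRFLP has a single model of size $O(n^3)$, without big-M constraints, that uses $(1+o(1))\,n\log n$ binary variables. Among polynomial-size formulations in the sense of Definition 1, neither general integer variables nor big-M constraints can lower the leading term for unit lengths. The same holds for the MBFLP with a fixed number of rows, and in particular for the SRFLP.

At polynomial size, our bounds leave the coefficient of the correction $n\log\log n$ between $1$ and $4$. The lower bound does not cover constraints generated from the weights, such as instance-specific preprocessing. We also have not tested the models computationally. By Remark 1, the encoding can be combined with the cutting planes of [5], so branching on labels could be compared directly with branching on ordering variables.
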